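# On the VC Dimension of Decision Trees and Boolean Polytopes: A Reachability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree *routes* an input through learnable splits to a leaf and then *relabels* that leaf. The standard bound on the VC dimension of a tree with $k$ splits contains a factor $\log k$, and for most tree classes it has not been known whether this factor is necessary. We study the problem by charging each split only for the sample points that reach it. We answer two questions: ① how the VC dimension depends on the shape of the tree, and ② what changes when the splits are axis-aligned or the inputs are Boolean. For ①, splits of VC dimension $V$ give trees of VC dimension $O(V\sum_v\log n_v)$, where $n_v$ is the number of leaves below node $v$. Halfspace splits in $\mathbb R^d$, $d\ge6$, attain this bound for *every* shape. For ②, axis-aligned trees on $d$ real features have VC dimension $\Theta(k\log 2d)$, and $(1+o(1))k\log_2 d$ as $d\to\infty$, uniformly in size and shape. On $\{0,1\}^d$ the logarithm is present but saturates: intersections of $k$ halfspaces have VC dimension $\Theta(dk\log\min\{k,d\})$ for $2\le k\le2^{d/2}$. An analogous formula holds for Boolean halfspace trees of every shape with at most $2^{d/12}$ splits.

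## 1 Introduction

Decision trees are among the most widely used classifiers [4]. With halfspace splits they also contain intersections of halfspaces, or *polytopes*, a central class in learning theory on both real and Boolean inputs [3, 14]. The number of samples needed to learn any of these classes is determined by its VC dimension. The usual estimate multiplies the growth functions of the $k$ splits [2, 3]. For splits of VC dimension $V$, it gives $O(Vk\log k)$.

**Gap.** This estimate is known to be tight for some classes of unions, and hence for decision lists. Eisenstat and Angluin [8, 9] gave the first examples. Csikós, Mustafa and Kupavskii [6] proved it for halfspaces in $\mathbb R^d$, $d\ge4$. To our knowledge, three basic cases have remained open.

- For axis-aligned trees on $d$ real features, Leboeuf, LeBlanc and Marchand [15] proved the upper bound $O(k\log(kd))$. The available lower bounds [15, 21] grow only linearly in $k$.
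- For halfspace trees of a given shape, the answer lies between $dk$ and $dk\log k$, even for a perfect binary tree. Daniely, Sabato and Shalev-Shwartz [7] left a similar logarithmic gap for multiclass tree classifiers.
- For polytopes on the Boolean cube, the construction of [6] does not apply, because it uses real coordinates. Superlinear lower bounds on Boolean inputs are known for deeper threshold networks [17].

These cases raise two questions.

① How does the VC dimension of a tree class depend on the shape of the tree?

② How much of that dependence survives when the splits are axis-aligned or the inputs are Boolean?

Our starting point is an idea that Ye, Chen and Liu [20] used to analyze model reprogramming. They count the hard-label patterns that a first stage can *reach*, and charge the second stage only on those patterns. A tree has this structure at every node, since a split determines which points its two subtrees will see. We apply the conditional count recursively, keeping the sum over reachable patterns where their factorization takes a maximum.

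**Answer to ①.** Let $\Lambda(T)=\sum_v\log n_v$, where $v$ ranges over the internal nodes of the shape $T$ and $n_v$ counts the leaves below $v$. The recursive count (Proposition 1) bounds the VC dimension by $9V\Lambda(T)$ (Theorem 1). For halfspaces in $\mathbb R^d$, $d\ge6$, this is tight up to an absolute constant for every shape (Theorem 4). Perfect trees therefore have VC dimension $\Theta(dk)$, against $\Theta(dk\log k)$ for decision lists. The same arguments close the multiclass gap for every fixed shape (Corollary 2).

**Answer to ②.** For axis-aligned splits, the factor $\log k$ disappears (Theorem 2). For halfspaces on $\{0,1\}^d$, each $n_v$ is capped at $d$ (Theorems 3 and 5). The upper bound holds because a subset of the cube has few small halfspace cuts, however large that subset is. The lower bound uses parity-check codes over the reals to simulate polynomially large integer features with two Boolean coordinates per weight.

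**Contribution.** We determine the following VC dimensions up to absolute constants. The lower bounds for trees hold for each individual shape.

| Class with $k\ge2$ splits | Earlier upper bound | This paper |
|---|---|---|
| Axis-aligned trees on $\mathbb R^d$ | $O(k\log(kd))$ | $\Theta(k\log 2d)$ |
| Halfspace trees on $\mathbb R^d$, $d\ge6$ | $O(dk\log k)$ | $\Theta(d\sum_v\log n_v)$ |
| Polytopes on $\{0,1\}^d$, $k\le2^{d/2}$ | $O(dk\log k)$ | $\Theta(dk\log\min\{k,d\})$ |
| Halfspace trees on $\{0,1\}^d$, $k\le2^{d/12}$ | $O(dk\log k)$ | $\Theta(d\sum_v\log\min\{n_v,d\})$ |

## 2 Decision Trees as Routing and Relabeling

Section 2.1 defines the classes, and Section 2.2 defines the quantities that control them. Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and all implied constants are absolute.

### 2.1 Formulation

A *shape* $T$ is a rooted tree with $k\ge1$ internal nodes, each having a 0-child and a 1-child. It has $k+1$ leaves, and there are at most $4^k$ shapes. Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class of splits. Choosing $g_v\in\mathcal G$ at each internal node defines a *router* $r$, which takes $x$ from the root to a leaf by moving from $v$ to its $g_v(x)$-child. Write $\mathcal R_T(\mathcal G)$ for the class of routers, and set
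$$\mathcal F_T(\mathcal G)=\{h\circ r:\ r\in\mathcal R_T(\mathcal G),\ h:\mathrm{leaves}(T)\to\{0,1\}\}.$$
Let $\mathcal F_k(\mathcal G)$ be the union of these classes over all shapes with $k$ internal nodes.

We consider three split classes.

- $\mathcal A_d$ consists of the tests $\mathbf 1\{x_j>\theta\}$ on $\mathbb R^d$ and their complements.
- $\mathcal H_d$ consists of the halfspaces $\mathbf 1\{w\cdot x+b>0\}$ on $\mathbb R^d$.
- $\mathcal B_d$ is the restriction of $\mathcal H_d$ to $\{0,1\}^d$.

The last two have VC dimension $d+1$. On a finite set, halfspaces are closed under complement, so their $k$-fold unions and $k$-fold intersections have the same VC dimension. We denote it by $U_{\mathbb R}(k,d)$ on $\mathbb R^d$ and by $U_{\rm B}(k,d)$ on $\{0,1\}^d$. Both are zero when $k=0$. A *decision list* is a shape whose internal nodes lie on one root-to-leaf path. On a finite set it can compute any union of $k$ halfspaces.

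### 2.2 Reachable patterns and the shape functional

**Definition 1 (Cuts and reachable patterns).** For finite $S\subseteq\mathcal X$, let
$$\mathrm{Cut}(S)=\{S\cap g^{-1}(1):g\in\mathcal G\},\qquad \mathrm{Rea}_T(S)=\{r|_S:r\in\mathcal R_T(\mathcal G)\}.$$

**Definition 2 (Shape functional).** For $q\in[2,\infty]$, let
$$\Lambda_q(T)=\sum_{v\text{ internal}}\log\min\{n_v,q\},\qquad \Lambda(T)=\Lambda_\infty(T).$$

Every summand is at least 1, so $\Lambda_q(T)\ge k$. Up to a shift in $n_v$, the quantity $\Lambda$ is the shape functional studied for random search trees [11].

At each internal node, designate a child with the fewest leaves as *light* and the other as *heavy* [18]. Deleting the edges to light children partitions $T$ into $k+1$ *heavy paths*, each ending at a leaf. We write $|P|$ for the number of internal nodes on such a path, so $\sum_P|P|=k$.

## 3 Factorized Bound on the VC Dimension

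This section gives the upper bound for question ①. The proofs are in Appendix A.

### 3.1 Charging a split for the points that reach it

The number of points reaching a node depends on the splits above it. To handle all possibilities at once, we charge each point a price for every edge that it crosses.

**Proposition 1 (Priced factorization).** *Give the edge from $v$ to its $b$-child a price $\lambda_{v,b}\ge0$. Suppose that every root-to-leaf path has total price at most $\beta<1$. Suppose also that, for every internal node $v$ and every finite $S\subseteq\mathcal X$,*
$$\sum_{A\in\mathrm{Cut}(S)}2^{-\lambda_{v,1}|A|-\lambda_{v,0}|S\setminus A|}\le Z_v. \tag{1}$$
*Then $|\mathrm{Rea}_T(S)|\le2^{\beta|S|}\prod_vZ_v$ for every finite $S$, and*
$$\mathrm{VC}(\mathcal F_T(\mathcal G))\le\frac{1}{1-\beta}\Big(\underbrace{\textstyle\sum_v\log Z_v}_{\text{reachability}}+\underbrace{k+1}_{\text{relabeling}}\Big).$$

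A higher price permits a smaller $Z_v$. Nodes compete for the budget $\beta$ only when a single point can visit all of them.

### 3.2 A bound for arbitrary splits

**Theorem 1 (Shape bound).** *If $\mathrm{VC}(\mathcal G)\le V$ and $V\ge1$, then every shape $T$ satisfies*
$$\mathrm{VC}(\mathcal F_T(\mathcal G))\le9V\Lambda(T).$$

Since there are only exponentially many shapes, the shape can also be chosen from the data. Let $R$ and $\widehat R$ denote population and empirical 0–1 risk, under the usual measurability conventions.

**Corollary 1 (Shape-adaptive generalization).** *In the setting of Theorem 1, with probability at least $1-\delta$ over $m$ i.i.d. examples, every shape $T$ of every size and every $f\in\mathcal F_T(\mathcal G)$ satisfy*
$$|R(f)-\widehat R(f)|=O\Big(\sqrt{\big(V\Lambda(T)+\log(1/\delta)\big)/m}\Big).$$

**Example 1 (The two extreme shapes).** A decision list has $\Lambda(T)=\log((k+1)!)$, so Theorem 1 recovers the classical order. A perfect tree of height $H$ has $\Lambda(T)=\sum_{j=1}^Hj2^{H-j}\le2k$, so its VC dimension is at most $18Vk$.

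**Remark 1.** Counting partitions and then their labelings is standard for histogram rules [16]. The recursion in [15] also tracks how many points enter each subtree. The prices allow such a recursion to be solved, up to a constant factor in the VC dimension, for every shape.

## 4 Explicit Rates for Axis-Aligned and Boolean Splits

For question ②, we use a property that VC dimension does not record. Some split classes have few ways to cut a small set from a sample, regardless of the sample's size. The proofs are in Appendix B.

### 4.1 Axis-aligned splits

Once its feature and orientation are fixed, an axis-aligned cut is determined by its cardinality. This removes the dependence on shape.

**Theorem 2 (Axis-aligned trees).** *For all $d,k\ge1$ and every shape $T$ with $k$ internal nodes,*
$$k\lfloor\log(d+2)\rfloor\le\mathrm{VC}(\mathcal F_T(\mathcal A_d))\le\mathrm{VC}(\mathcal F_k(\mathcal A_d))\le k\big(\log d+\log(\log d+7)+8\big).$$

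Both ends are $(1+o(1))k\log d$ as $d\to\infty$, uniformly in $k$. For fixed $d$, the VC dimension is linear in $k$.

### 4.2 Halfspace splits on the Boolean cube

Already in the plane, a set of $m$ points can have $m$ halfspace cuts of size one. On the cube, a volume argument limits the number of small cuts.

**Lemma 1 (Small cuts on the cube).** *For $\mathcal G=\mathcal B_d$, every $S\subseteq\{0,1\}^d$ and every $p\in(0,1)$,*
$$\sum_{A\in\mathrm{Cut}(S)}(1-p)^{|A|}\le d!\,(2/p)^{d+1}.$$

The proof combines Clarkson–Shor sampling [5] with Bárány's volume argument for the facets of 0/1-polytopes (see [22]). Only one side of the cut is charged. We can therefore make heavy edges free at all nodes with many leaves below them.

**Theorem 3 (Saturation on the cube).** *For $d\ge2$ and every shape $T$,*
$$\mathrm{VC}(\mathcal F_T(\mathcal B_d))\le26\,d\,\Lambda_d(T).$$
*In particular, $U_{\rm B}(k,d)\le26\,dk\log\min\{k+1,d\}$ for every $k\ge1$.*

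For $k=2^{d/2}$, this improves the classical bound by a factor of order $d/\log d$.

## 5 Matching Lower Bounds for Every Shape

We now show that Theorems 1 and 3 are tight. Section 5.1 reduces trees to unions, and Section 5.2 treats unions on the cube. The proofs are in Appendices C and D.

### 5.1 One union on each heavy path

Each node in our construction serves two purposes. It contributes one halfspace to a union computed along its heavy path. It also forwards the points that belong to other paths.

**Proposition 2 (From unions to trees).** *For every shape $T$ and every $d\ge1$, with sums over the heavy paths,*
$$\mathrm{VC}(\mathcal F_T(\mathcal H_{d+2}))\ge\sum_PU_{\mathbb R}(|P|,d),\qquad \mathrm{VC}\big(\mathcal F_T(\mathcal B_{d+3\lceil\log(k+2)\rceil})\big)\ge\sum_PU_{\rm B}(|P|,d).$$

**Lemma 2 (Heavy paths account for the shape functional).** *For every shape $T$ and every $q\in[2,\infty]$,*
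$$\Lambda_q(T)\le22\sum_P|P|\log\min\{|P|+1,q\}.$$

Together with the lower bound for real unions [6], these statements answer question ①.

**Theorem 4 (Halfspace trees).** *For every $d\ge6$ and every shape $T$,*
$$\mathrm{VC}(\mathcal F_T(\mathcal H_d))=\Theta(d\,\Lambda(T)).$$

When every leaf carries its own class, $\mathcal R_T(\mathcal H_d)$ is the multiclass tree classifier of [7]. Its Natarajan and graph dimensions were placed there between $\Omega(dk)$ and $O(dk\log(dk))$.

**Corollary 2 (Multiclass trees).** *For $d\ge6$ and every shape $T$, the class $\mathcal R_T(\mathcal H_d)$ has Natarajan dimension $\Theta(dk)$ and graph dimension $\Theta(d\,\Lambda(T))$.*

### 5.2 Polytopes on the Boolean cube

The factor $\log k$ for unions can be obtained with integer features of size polynomial in $k$ (Lemma 4 in Appendix D). Writing these features in binary multiplies the dimension by $\log k$, which cancels the gain. The next lemma avoids this loss by letting many integer features share their Boolean coordinates.

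**Lemma 3 (Integer features at constant cost).** *Let $Q=2^D$ with $D\ge1$ an integer. There are $1\le N\le5Q^{10}$ and vectors $\xi(i,s)\in\{0,1\}^{2N}$, for $i\in[N]$ and $s\in\{0,\dots,Q\}$, with the following property. For every $u\in\mathbb R^N$, some $w\in\mathbb R^{2N}$ satisfies*
$$w\cdot\xi(i,s)=s\,u_i\qquad\text{for all }i\text{ and }s.$$

We take $w$ from a real parity-check code whose graph has large girth. Each $u_i$ is then the sum of the coordinates of $w$ over any one of $Q$ disjoint sets. Expanding a code graph into a tree goes back to Gallager [12], and Hemenway, Ostrovsky and Wootters [13] use such an expansion to recover a symbol from the leaves.

**Theorem 5 (Boolean polytopes and trees).** *Let $d\ge2$.*

*(a) For $1\le k\le2^{d/2}$,*
$$U_{\rm B}(k,d)=\Theta\big(dk\log\min\{k+1,d\}\big).$$

*(b) For every shape $T$ with $k\le2^{d/12}$ internal nodes,*
$$\mathrm{VC}(\mathcal F_T(\mathcal B_d))=\Theta(d\,\Lambda_d(T)).$$

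This completes the answer to question ②.

## 6 On Understanding the Sample Complexity of Trees

The agnostic sample complexity of a binary class is $\Theta((\mathrm{VC}+\log(1/\delta))/\varepsilon^2)$ for small $\varepsilon$ and $\delta$ [1]. Theorems 2, 4 and 5 therefore determine it for the corresponding classes.

**Counting leaves.** Cost-complexity pruning measures a tree by its number of leaves [4]. For axis-aligned trees, Theorem 2 shows that this number is proportional to VC dimension. For halfspace trees it is not, and Corollary 1 suggests $\Lambda(T)$ as the replacement. It can be computed in one pass over the tree.

**Limiting depth.** A shape of depth $H$ has $|P|\le H$ on every heavy path. Lemma 2 and Theorem 1 then give VC dimension $O(Vk\log(H+1))$.

**Boolean inputs.** With polynomially many facets, polytopes on the cube have the same order of VC dimension as polytopes in $\mathbb R^d$. With superpolynomially many facets, they have a strictly smaller order.

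**Limitations and outlook.** We do not determine the VC dimension of real halfspace trees of every shape in dimensions 2 through 5. The Boolean lower bounds hold in the stated ranges of $k$, and we do not describe the transition to the ceiling $2^d$. Their constants are far from optimized. All results concern statistical capacity and provide no efficient learning algorithm.

**Summary.** Charging each split only on the points that reach it gives node $v$ the weight $\log n_v$. Real halfspace trees attain the sum of these weights for every shape. Boolean inputs cap each weight at $\log d$, and axis-aligned splits remove the dependence on shape.

## Appendix A Proof of the Factorized Bound

**Proof roadmap.** We prove Proposition 1 by induction on a weighted count of reachable patterns. The Sauer–Shelah lemma then verifies condition (1), giving Theorem 1 and Corollary 1.

### A.1 Proof of Proposition 1

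Let $T_v$ be the subtree rooted at $v$. For $z\in\mathrm{Rea}_{T_v}(S)$, let $c_v(z)$ be the sum, over $x\in S$, of the price of the path from $v$ to the leaf $z(x)$. Define
$$W_v(S)=\sum_{z\in\mathrm{Rea}_{T_v}(S)}2^{-c_v(z)}.$$
If $v$ is a leaf, there is one pattern and $W_v(S)=1$.

Let $v$ have children $v_0,v_1$. A reachable pattern consists of a cut $A$, a pattern of $A$ in $T_{v_1}$, and a pattern of $S\setminus A$ in $T_{v_0}$. Hence
$$W_v(S)=\sum_{A\in\mathrm{Cut}(S)}2^{-\lambda_{v,1}|A|-\lambda_{v,0}|S\setminus A|}\,W_{v_1}(A)\,W_{v_0}(S\setminus A).$$
By induction and (1), $W_v(S)$ is at most the product of $Z_u$ over the internal nodes $u$ of $T_v$. At the root, every pattern has price at most $\beta|S|$. Thus $|\mathrm{Rea}_T(S)|\le2^{\beta|S|}\prod_vZ_v$.

Each reachable pattern has at most $2^{k+1}$ relabelings. A shattered set of size $m$ therefore satisfies $2^m\le2^{k+1}2^{\beta m}\prod_vZ_v$, which rearranges to the claim. ∎

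### A.2 Proof of Theorem 1 and Corollary 1

If $\mathrm{VC}(\mathcal G)\le V$ and $0<\mu\le1$, the Sauer–Shelah lemma gives
$$|\mathrm{Cut}(S)|\le\sum_{i\le V}\binom{|S|}{i}\le\mu^{-V}(1+\mu)^{|S|}. \tag{2}$$
Take $\mu=\lambda/2$ and use $1+\lambda/2\le2^\lambda$. If both edges below $v$ have price $\lambda\in(0,1]$, it follows that (1) holds with
$$Z_v=(2/\lambda)^V. \tag{3}$$

Give both edges below $v$ the price $1/(2n_v^2)$. Along a root-to-leaf path, the values $n_v$ at internal nodes are distinct integers that are at least 2. The total price is therefore at most $\frac12\sum_{j\ge2}j^{-2}<\frac13$. By (3), $\log Z_v=V(2+2\log n_v)$. Proposition 1 and $k\le\Lambda(T)$ give
$$\mathrm{VC}(\mathcal F_T(\mathcal G))\le\tfrac32\big(k+1+2Vk+2V\Lambda(T)\big)\le9V\Lambda(T).$$

For the corollary, a class of VC dimension at most $\Delta$, where $\Delta\ge1$, has uniform deviation $O(\sqrt{(\Delta+\log(1/\delta'))/m})$ with probability at least $1-\delta'$ [19, 1]. Apply this to each shape with $k$ internal nodes, using $\delta'=8^{-k}\delta$. The failure probabilities sum to at most $\delta$, and $\log(1/\delta')\le3\Lambda(T)+\log(1/\delta)$. ∎

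## Appendix B Proofs for Axis-Aligned and Boolean Splits

**Proof roadmap.** Theorem 2 follows by recording how many points reach each leaf. For Lemma 1, we associate cuts with simplices and bound the number of simplices by volume. Theorem 3 uses (3) at small subtrees and Lemma 1 at large ones.

### B.1 Proof of Theorem 2

**Upper bound.** Fix a shape and a sample of size $m$. Record the feature and orientation at each node, and the number of points reaching each leaf. The leaf counts determine how many points reach every node. The cuts of a given set with a given feature and orientation form a chain, so their cardinalities distinguish them. Working down from the root, the record therefore determines the routing. Hence
$$|\mathrm{Rea}_T(S)|\le(2d)^k\binom{m+k}{k}\le\big(2ed(1+m/k)\big)^k.$$

Multiply by $4^k$ shapes and by $2^{k+1}\le4^k$ relabelings. If the sample is shattered, then $u=m/k$ satisfies $2^u\le32ed(1+u)$. With $L=\log d+7$, this gives
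$$u\le L+\log(1+u).$$
The function $u-\log(1+u)$ increases for $u\ge1$, and it exceeds $L$ at $u=2L-1$ because $L\ge7$. Thus $1+u<2L$, and substitution gives $u\le L+1+\log L$.

**Lower bound.** Let $b=\lfloor\log(d+2)\rfloor$. Choose subsets $A_1,\dots,A_d$ of $[b]$ that include every nonempty proper subset. Draw 0-children on the left. Number the internal nodes $1,\dots,k$ in in-order and the leaves $0,\dots,k$ from left to right. For $i\in[k]$ and $s\in[b]$, define a point by
$$x^{i,s}_j=2i+\mathbf 1\{s\in A_j\}.$$

At node $i$, allow the tests $x_j>2i+\frac12$ for $j\in[d]$, together with $x_1>2i-\frac12$ and $x_1>2i+\frac32$. Each of them sends $x^{i',s}$ left when $i'<i$ and right when $i'>i$. Together they realize every subset of $\{x^{i,s}:s\in[b]\}$.

The point $x^{i,s}$ therefore reaches node $i$. It ends at leaf $i-1$ if sent left there, and at leaf $i$ if sent right. Label each leaf by the parity of its number. All $kb$ points are then shattered. ∎

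### B.2 Proof of Lemma 1

The claim is immediate if $|S|\le1$. Otherwise, some coordinate projection maps the affine hull of $S$ bijectively onto $\mathbb R^{d'}$, where $1\le d'\le d$. It preserves cuts and keeps the points Boolean. The claimed bound increases with $d$, so we may assume that the vectors $\hat x=(x,1)$, $x\in S$, span $\mathbb R^{d+1}$.

**Step 1: bases.** Choose real numbers $(\omega_x)_{x\in S}$ that are linearly independent over $\mathbb Q$. For any $w\in\mathbb R^{d+1}$, the vectors $\hat x$ with $w\cdot\hat x=\omega_x$ are linearly independent. Indeed, a dependence among these integer vectors could be taken rational, and it would give a rational dependence among the $\omega_x$.

Call $B\subseteq S$ a *basis* if it consists of $d+1$ affinely independent points. Let $w_B$ solve $w_B\cdot\hat x=\omega_x$ for $x\in B$. By the previous paragraph, equality holds at no other point of $S$. Put
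$$K_B=\{x\in S:w_B\cdot\hat x>\omega_x\}.$$

**Step 2: from cuts to bases.** For $A\in\mathrm{Cut}(S)$, consider the polyhedron
$$\{w:\ w\cdot\hat x\ge\omega_x\text{ for }x\in A,\quad w\cdot\hat x\le\omega_x\text{ for }x\in S\setminus A\}.$$
It is nonempty, because it contains a large multiple of a vector that strictly separates $A$ from $S\setminus A$. It contains no line, because the $\hat x$ span. It therefore has a vertex, which equals $w_B$ for some basis $B$. At this vertex, $K_B\subseteq A\subseteq K_B\cup B$. Each basis thus accounts for at most $2^{d+1}$ cuts, and
$$\sum_{A\in\mathrm{Cut}(S)}(1-p)^{|A|}\le2^{d+1}\sum_B(1-p)^{|K_B|}. \tag{4}$$

**Step 3: sampling and volume.** Include each point of $S$ in a random set $S'$ independently with probability $p$. Call $B$ *active* if $B\subseteq S'$ and $K_B\cap S'=\varnothing$. This event has probability $p^{d+1}(1-p)^{|K_B|}$.

If $B$ and $B'$ are both active, the affine function $x\mapsto(w_B-w_{B'})\cdot\hat x$ is nonnegative on $B$ and nonpositive on $B'$. If the interiors of their convex hulls meet, this function vanishes on an open set. Then $w_B=w_{B'}$, and so $B=B'$.

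The active bases therefore span simplices with disjoint interiors in $[0,1]^d$. Each simplex has integer vertices and hence volume at least $1/d!$. At most $d!$ bases are active, and taking expectations gives
$$\sum_Bp^{d+1}(1-p)^{|K_B|}\le d!.$$
Substituting this into (4) proves the lemma. ∎

### B.3 Proof of Theorem 3

Let $l_v$ be the number of leaves in the subtree of the light child of $v$. We first show that
$$\sum_v\log l_v\le k. \tag{5}$$
We prove by induction that the sum is at most $n-1-\log n$ for a tree with $n$ leaves. This is true for $n=1$. If the two subtrees of the root have $a\le b$ leaves, the sum is at most
$$(a-1-\log a)+(b-1-\log b)+\log a=n-1-\log(2b)\le n-1-\log n.$$

We now choose prices.

- If $n_v\le d$, give both edges the price $1/(4n_v^2)$. By (3), we may take $Z_v=(8n_v^2)^{d+1}$.
- If $n_v>d$, give the light edge the price $\lambda=1/(8l_v)$ and the heavy edge the price 0. Cuts are closed under complement, so Lemma 1 applies to the set sent to the light child. With $p=1-2^{-\lambda}\ge\lambda/2$, we may take $Z_v=(32\,d\,l_v)^{d+1}$.

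On a root-to-leaf path, prices of the first kind sum to less than $\frac14$. The values $l_v$ at successive light edges of the path decrease by a factor of at least 2, so prices of the second kind sum to at most $\frac14$. We may therefore take $\beta=\frac12$.

In both cases, $\log Z_v\le(d+1)(5+2\log\min\{n_v,d\}+\log l_v)$. By (5) and $k\le\Lambda_d(T)$, these terms sum to at most $8(d+1)\Lambda_d(T)$. Proposition 1 gives
$$\mathrm{VC}(\mathcal F_T(\mathcal B_d))\le(16d+20)\Lambda_d(T)\le26\,d\,\Lambda_d(T).$$
Taking $T$ to be a decision list gives the bound on $U_{\rm B}(k,d)$. ∎

## Appendix C Proof of the Lower Bound for Every Shape

**Proof roadmap.** We give each heavy path an address on a parabola and use chords to route points to their own path. We then compare the lengths of the heavy paths with $\Lambda_q$ and deduce Theorem 4 and Corollary 2.

### C.1 Proof of Proposition 2

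**Addresses.** Number the heavy paths $1,\dots,k+1$ recursively. The path through the root comes first. It is followed by the paths in the light subtree of its first node, then those in the light subtree of its second node, and so on. Let $a_P$ be the number of $P$.

For an internal node $v$ on $P$, let $b_v$ be the largest number used in its light subtree. Define
$$\psi_v(a)=(a-a_P)\big(b_v+\tfrac12-a\big).$$
On integers, $\psi_v$ is zero at $a_P$, positive when $a_P<a\le b_v$, and negative elsewhere. It is an affine function of $(a,a^2)$.

**Points and splits.** For each $P$, choose a set $S_P\subseteq\mathbb R^d$ of size $U_{\mathbb R}(|P|,d)$ that is shattered by unions of $|P|$ halfspaces. Our sample consists of all points $(z,a_P,a_P^2)$ with $z\in S_P$.

Fix arbitrary subsets $E_P\subseteq S_P$. Choose affine functions $\eta_v$, one for each internal node, such that $z\in S_P$ belongs to $E_P$ exactly when $\eta_v(z)>0$ for some $v$ on $P$. Node $v$ sends a sample point $(z,a,a^2)$ to its light child exactly when
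$$M\psi_v(a)+\eta_v(z)>0.$$
Here $M$ is large enough that the first term decides the sign whenever it is nonzero. On the finite sample this is a valid halfspace split, whichever child is light.

**Routing.** Consider a point with address $a_P$. Suppose that it is at the top of another path $P'$, and that $P$ lies in the light subtree of a node $v$ on $P'$. Every earlier node $v'$ on $P'$ has $b_{v'}<a_P$, so the point stays on $P'$ until $v$. There $a_{P'}<a_P\le b_v$, so it takes the light edge. By induction from the root, it reaches the top of $P$.

Along $P$, every $\psi_v(a_P)$ is zero. If $z\notin E_P$, the point follows $P$ to its leaf. If $z\in E_P$, it takes a light edge into a path $P''$ with $a_{P''}>a_P$. Every $\psi_v(a_P)$ on $P''$ is negative, so the point follows $P''$ to its leaf.

**Relabeling.** Label each leaf by the parity of the number of light edges on its path from the root. A point from $S_P$ receives one label if $z\in E_P$ and the other label if not. Since the sets $E_P$ were arbitrary, the sample is shattered.

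On the cube, choose $S_P\subseteq\{0,1\}^d$ of size $U_{\rm B}(|P|,d)$, and write $a_P$ and $a_P^2$ in binary. This takes $3\lceil\log(k+2)\rceil$ coordinates. Both numbers are linear in their bits, so the same splits apply. ∎

### C.2 Proof of Lemma 2

Let $n_P$ be the number of leaves in the subtree rooted at the top of $P$. If the top of $P'$ lies strictly below the top of $P$, it is a light child, so $n_{P'}\le n_P/2$. The paths with $2^j\le n_P<2^{j+1}$ therefore have disjoint subtrees, and there are at most $(k+1)2^{-j}$ of them. It follows that
$$\sum_P\sqrt{n_P}\le(k+1)\sum_{j\ge0}2^{(1-j)/2}\le10k.$$

For an internal node $v$ on $P$, we claim that
$$\log\min\{n_v,q\}\le2\log\min\{|P|+1,q\}+\frac{2\sqrt{n_P}}{|P|}.$$
This is immediate if $|P|+1\ge q$. Otherwise, it follows from $\log n_v\le2\log|P|+2\log(\sqrt{n_P}/|P|)$ and $\log y\le y$.

Write $\Sigma=\sum_P|P|\log\min\{|P|+1,q\}$. Summing over $v$ gives $\Lambda_q(T)\le2\Sigma+20k$. Since $k\le\Sigma$, the lemma follows. ∎

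### C.3 Proof of Theorem 4 and Corollary 2

The upper bound in Theorem 4 is Theorem 1 with $V=d+1$. For the lower bound, we use the theorem of Csikós, Mustafa and Kupavskii [6]: $U_{\mathbb R}(j,d')=\Omega(d'j\log j)$ for $d'\ge4$. Since also $U_{\mathbb R}(j,d')\ge d'$, we have $U_{\mathbb R}(j,d')=\Omega(d'j\log(j+1))$ for every $j\ge1$. Apply Proposition 2 with $d'=d-2$, followed by Lemma 2 with $q=\infty$.

For the corollary, the *graph dimension* is the largest size of a set $S$ with a witness map $f:S\to\mathrm{leaves}(T)$ such that every subset of $S$ is the agreement set of $f$ with some router. Such a set has $2^{|S|}\le|\mathrm{Rea}_T(S)|$, so Appendix A gives $|S|=O(d\Lambda(T))$. In Appendix C.1, a point from $S_P$ reaches the leaf of $P$ exactly when $z\notin E_P$. Taking that leaf as its witness gives the matching lower bound.

The *Natarajan dimension* is the largest size of a set in which each point has two distinct witness leaves, and every choice of one witness per point is realized by a router. Assign each point to the lowest common ancestor of its two witnesses. The points assigned to a node are shattered by the split at that node, so there are at most $d+1$ of them. The dimension is therefore at most $(d+1)k$. The lower bound $\Omega(dk)$ is proved in [7]. ∎

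## Appendix D Proof of the Lower Bound on the Boolean Cube

**Proof roadmap.** We first construct the code in Lemma 3. Lemma 4 then gives a set with small integer coordinates that is shattered by unions of lines. Placing $\Omega(d)$ independent copies of it in the cube proves Theorem 5 when $k$ is at most a small power of $d$. Address bits extend the bound to larger $k$.

### D.1 Proof of Lemma 3

By the theorem of Erdős and Sachs [10], for every $g\ge3$ there is a 6-regular graph of girth at least $g$ on at most $5^g$ vertices. Take $g=4D+1$, and let $N\le5\cdot625^D\le5Q^{10}$ be the number of vertices.

Form the bipartite double cover, and split each vertex on one side into two vertices of degree 3. Neither operation decreases the girth. We obtain a bipartite graph of girth greater than $4D$, with $2N$ *variables* of degree 3 and $N$ *checks* of degree 6. Let
$$\mathcal C=\Big\{w\in\mathbb R^{2N}:\ \sum_{v\sim c}w_v=0\text{ for every check }c\Big\}.$$
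Since $\dim\mathcal C\ge N$, there are $N$ variables whose values can be prescribed arbitrarily within $\mathcal C$. Call them $1,\dots,N$.

Fix $i\in[N]$ and consider non-backtracking walks from $i$. At the start, mark two of the three adjacent checks as options 0 and 1. At every later variable, mark the two onward checks as options 0 and 1 in a fixed order.

For $\sigma\in\{0,1\}^D$, a *$\sigma$-walk* takes option $\sigma_j$ when it leaves its $j$-th variable. From a check, it may continue to any of the five other variables. Let $Y_{i,\sigma}$ be the set of endpoints of the $\sigma$-walks of length $2D$.

A walk of this length is a $\sigma$-walk for at most one $\sigma$. Distinct non-backtracking walks of length $2D$ from $i$ have distinct endpoints, since otherwise the graph would contain a cycle of length at most $4D$. The $Q$ sets $Y_{i,\sigma}$ are therefore pairwise disjoint.

Let $w\in\mathcal C$. For a variable $v$ and an adjacent check, the values at the five other variables of that check sum to $-w_v$. Applying this identity $D$ times gives
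$$\sum_{v\in Y_{i,\sigma}}w_v=(-1)^Dw_i.$$
Let $\xi(i,s)$ be the indicator vector of the union of $s$ of the sets $Y_{i,\sigma}$. Given $u$, choose $w\in\mathcal C$ with $w_i=(-1)^Du_i$ for all $i\in[N]$. Then $w\cdot\xi(i,s)=su_i$. ∎

### D.2 Unions of lines on a small grid

Eisenstat [9] used unions of lines to obtain a logarithmic factor. We need a version with controlled integer coordinates and give a direct proof.

**Lemma 4.** *Let $k\ge2^{12}$ and $t=\lfloor\frac12\log k\rfloor$. For $a\in[2k]$ and $b\in[2^t]$, define the line*
$$\ell_{a,b}=\{(y,a+by):y\in[t]\}\subseteq[t]\times[4k].$$
*Unions of $k$ such lines, with repetitions allowed, shatter a set of at least $kt/16$ points.*

*Proof.* The stated inclusion holds because $t2^t\le4^t\le k$. There are $2k\cdot2^t$ lines, and two distinct lines share at most one point.

Draw $k$ lines independently and uniformly. A given point lies on a given draw with probability at most $1/(2k)$. If a line $\ell$ is not drawn but is contained in the union, then its $t$ points are covered by $t$ different draws. This has probability at most $k^t(2k)^{-t}=2^{-t}$. The expected number of such lines is at most $2k$. By Markov's inequality, with probability at least $\frac12$ the union contains at most $5k$ lines in total.

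A union containing at most $5k$ lines arises from at most $(5k)^k$ sequences of draws. Let $m=4kt$ be the size of the grid. Since $t\ge6$, the number of distinct unions is at least
$$\frac12\cdot\frac{(2k\cdot2^t)^k}{(5k)^k}\ge2^{(t-3)k}\ge2^{m/8}.$$
If their VC dimension were at most $m/64$, then (2) with $\mu=1/64$ would bound their number by $(64e)^{m/64}<2^{m/8}$. The VC dimension therefore exceeds $m/64=kt/16$. ∎

### D.3 Proof of Theorem 5

The upper bounds are Theorem 3. We prove the lower bounds in three steps.

**Step 1: unions with $2^{12}\le k\le d^{1/25}$.** Map each point of the grid in Lemma 4 to
$$\phi(y,z)=(1,y,z,y^2,yz,z^2)\in\{0,\dots,16k^2\}^6.$$
The expression $\frac12-(z-a-by)^2$ is linear in $\phi(y,z)$, and on the grid it is positive exactly on $\ell_{a,b}$.

Apply Lemma 3 with a power of two $Q\in[16k^2,32k^2)$. Then
$$12N\le60(32k^2)^{10}\le k^{25}\le d.$$
Select $\lfloor d/(12N)\rfloor$ disjoint groups of $12N$ coordinates. For each group and each $i\in[N]$, place a copy of the grid in the cube by writing
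$$\big(\xi(i,\phi_1(y,z)),\dots,\xi(i,\phi_6(y,z))\big)$$
in that group and zeros elsewhere. This gives at least $d/24$ copies.

Prescribe an arbitrary linear function of $\phi$ on each copy. Applying Lemma 3 to each of the six blocks in each group gives one vector $w\in\mathbb R^d$ for which $w\cdot x$ agrees with all the prescribed functions. A single halfspace can thus select an arbitrary line in every copy simultaneously.

Unions of $k$ halfspaces can therefore realize any labeling of all the copies of the set from Lemma 4. In particular, the points in these copies are distinct. Since $t\ge\frac13\log k$,
$$U_{\rm B}(k,d)\ge\frac d{24}\cdot\frac{kt}{16}\ge\frac{dk\log k}{1152}. \tag{6}$$

**Step 2: unions with $k\le2^{d/2}$.** Let $d'=\lfloor d/2\rfloor$. We claim that for every $1\le k'\le k$,
$$U_{\rm B}(k,d)\ge\lfloor k/k'\rfloor\,U_{\rm B}(k',d'). \tag{7}$$
Take $\lfloor k/k'\rfloor$ copies of a largest subset of $\{0,1\}^{d'}$ shattered by unions of $k'$ halfspaces. Give them distinct addresses in the remaining $\lceil d/2\rceil$ coordinates. Hamming distance from a fixed address is affine on the cube. Subtracting a large multiple of it confines a halfspace to the copy with that address. Assigning $k'$ halfspaces to each copy proves (7).

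Set $k_0=\min\{k,\lfloor(d')^{1/25}\rfloor\}$. If $k_0\ge2^{12}$, then (6) and (7) with $k'=k_0$ give
$$U_{\rm B}(k,d)\ge\frac{d'k\log k_0}{2304}=\Omega\big(dk\log\min\{k+1,d\}\big).$$
If $k_0<2^{12}$, then $\min\{k+1,d\}$ is bounded by an absolute constant. In that case (7) with $k'=1$ gives $U_{\rm B}(k,d)\ge kd'$, which suffices. This proves (a).

**Step 3: trees with $k\le2^{d/12}$.** If $d<24$, then $d$ and $k$ are bounded, and the claim follows because the VC dimension is at least 1.

Let $d\ge24$ and put $d''=d-3\lceil\log(k+2)\rceil$. Since $\lceil\log(k+2)\rceil\le d/12+2$, we have $d''\ge d/2\ge\sqrt d$. Every heavy path has $|P|\le k\le2^{d''/2}$, so part (a) applies in dimension $d''$. Proposition 2 and Lemma 2 now give
$$\mathrm{VC}(\mathcal F_T(\mathcal B_d))\ge\sum_PU_{\rm B}(|P|,d'')=\Omega\Big(d\sum_P|P|\log\min\{|P|+1,d\}\Big)=\Omega(d\,\Lambda_d(T)).$$
This proves (b). ∎
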